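# The price of polarization in adaptive volatility matrix estimation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The variance of a single portfolio can be tracked in relative error at a logarithmic cost for each of its own change-points. We show that no estimated volatility matrix can do this for every portfolio, and we determine the shortfall. Consider $T$ Gaussian returns on $p$ assets, $4\le p\le T$, whose volatility matrices have eigenvalues between $1/T$ and $T$. The best high-probability bound on the cumulative squared relative error then has an additional term of order $(pT)^{1/2}$, up to powers of $\log T$. If the estimates need not come from a matrix, the term is at most of order $p\log T$. For portfolios of at most $s\ge4$ assets, $s\log(ep/s)$ takes the place of $p$, so the dimension may greatly exceed $T$. The upper bound is attained by an online, positive-definite estimator, which needs neither a sparse matrix nor separated change-points but is not computationally efficient. The lower bound covers all matrix-valued estimators and uses paths with one-day volatility spikes. A polynomial price is already unavoidable for two assets.

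*Some key words*: Adaptive estimation; Fisz transformation; Forecast reconciliation; Minimax lower bound; Polarization identity; Stein kernel; Volatility matrix.

## 1. INTRODUCTION

A volatility matrix is used through the variances that it assigns to portfolios, and these need not move at the same speed. A hedged position may be stable while its constituents are turbulent. One can therefore either estimate a single matrix, or analyse the returns of each portfolio as a separate univariate series; Andersen et al. (2006) discuss this choice. The second route allows each portfolio its own amount of smoothing, but its answers are not mutually consistent.

Fryzlewicz (2013) carries two features of the univariate method of Fryzlewicz et al. (2006) over to matrices. Nonlinear smoothing adapts to unknown change-points, and the Fisz transformation makes the smoothing insensitive to the level of volatility. One version of his estimator smooths the squared returns of the portfolios $e_i\pm e_l$ and assembles a matrix by the polarization identity. He observes that the smoother, being nonlinear, does not itself respect this identity. His guarantees concern intervals on which the entire matrix is constant. A segmentation common to the whole matrix also underlies Härdle et al. (2003) and Wang et al. (2021).

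We ask whether this conflict belongs to one smoother or to the problem. Can a single matrix estimate be ideally adaptive, in the sense of Donoho & Johnstone (1994) and in relative error, for all portfolios? This is a plug-in requirement in the spirit of Bickel & Ritov (2003).

Earlier results suggest that it should be cheap. In a Gaussian sequence model of fixed dimension, Matsuda (2022) constructs one estimator that adapts to the Sobolev smoothness of every linear combination. For binary outcomes, Chernov & Vovk (2009) satisfy $N$ experts, each with its own proper mixable loss, with regret of order $\log N$. Caporin et al. (2026) reconcile univariate and multivariate GARCH forecasts of portfolio variance.

We show that the price is in fact polynomial in the sample size. In the Gaussian model of §2, it is $(pT)^{1/2}$ up to logarithmic factors when $4\le p\le T$. The obstruction is multivariate: with one return vector per day, co-movement of two variances can be masked by a covariance of random sign. We are not aware of earlier upper or lower bounds for this problem.

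Several of our tools are standard. The univariate stage combines the switching prior of Herbster & Warmuth (1998) with an exponential-moment argument as in Zhang (2006). We claim no novelty for its rate; see Baraud et al. (2017) for general Hellinger-type oracle inequalities. The matrix stage weights many objectives exponentially, as in Lee et al. (2021), and estimates losses to within $T^{1/2}$, as in Li (1989). The lower bound uses a Stein kernel (Stein, 1986), the second-moment method (Ingster & Suslina, 2003), and a Hermite expansion in a hidden direction, as in Diakonikolas et al. (2017).

## 2. THE MULTIVARIATE MODEL

Let $X_1,\ldots,X_T$, $T\ge2$, be $p$-dimensional returns adapted to a filtration $(\mathcal F_t)$, with

$$X_t\mid\mathcal F_{t-1}\sim N(0,\Sigma_t),\qquad \Sigma_t\in\mathcal C_\kappa. \tag{1}$$

Here $\Sigma_t$ is $\mathcal F_{t-1}$-measurable, and $\mathcal C_\kappa$ is the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$, for a known $\kappa\ge2$. Our upper bounds depend on $\kappa$ only through its logarithm. Deterministic paths give the model of Fryzlewicz (2013), with no restriction on the number or spacing of the jumps.

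For $1\le s\le p$, let $\mathcal W_s$ be the set of nonzero portfolios $w\in\mathbb R^p$ with at most $s$ nonzero weights, and put

$$D=s\log(ep/s).$$

Taking $s=p$ gives all portfolios and $D=p$. Write $v_t(w)=w^{\rm T}\Sigma_tw$. For a sequence $f$, let $K(f)$ be the number of times at which $f_t\ne f_{t-1}$, and let $K(w)$ be this number for $v(w)$.

We measure error by the Fisz ratio

$$d(a,b)=\frac{|a-b|}{a+b}=\tanh\left\{\tfrac12|\log(a/b)|\right\},$$

which is a scale-invariant metric on $(0,\infty)$. A nonpositive estimate is given $d=1$. Up to constants, $d^2$ is the squared Hellinger distance between $N(0,a)$ and $N(0,b)$. Lower bounds for $d^2$ therefore also apply to the Kullback–Leibler loss and to squared error in log-variance. The loss of estimates $g_t(w)$ is

$$L(w;g)=\sum_{t=1}^T d^2\{g_t(w),v_t(w)\}.$$

For matrix estimates $H_t$, we write $L(w;H)$ for the loss of $w^{\rm T}H_tw$.

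We are interested in bounds of the form

$$L(w;H)\le A\,K(w)+P, \tag{2}$$

where $A$ is the cost per change-point and $P$ is the additional price. Only changes in the variance of $w$ are charged for, however often the matrix changes. For comparison, the sample covariance matrix of the last $m$ days has expected loss at most $m\{K(w)+1\}+2T/m$ on deterministic paths. With $A$ logarithmic, this gives a price nearly linear in $T$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3. PORTFOLIO-WISE ESTIMATION OF THE VOLATILITY MATRIX

### 3·1. *Methodology and theory*

The estimator is built on the bounded function

$$\psi(u)=2-2^{1/2}(1+2u)e^{-u/2}\qquad(u\ge0).$$

By Lemma 1 in the Appendix, if $x\sim N(0,v)$, then the mean of $\psi(x^2/g)$ is within a factor of two of $d^2(g,v)$. A single return thus gives a bounded estimate of the loss of a forecast, whatever the true variance.

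Fix $\alpha\in(0,1)$ and put

$$\Lambda=D+s\log(3\kappa^2T)+\log(4/\alpha),\qquad \gamma=1/200,\qquad \nu=\tfrac14\min\{1,(\Lambda/T)^{1/2}\}.$$

All minimizers in the following algorithm are chosen measurably.

*Step* 1. Let $\mathcal G=\{e^{j/T}:j\in\mathbb Z\}\cap[1/\kappa,\kappa]$. Let $\Pi$ be the law on $\mathcal G^T$ of the chain that starts uniformly and, each day with probability $1/T$, is redrawn uniformly. For a unit vector $w$, set $y_t(w)=(w^{\rm T}X_t)^2$ and define the probability weights

$$\Pi_t(f;w)\propto\Pi(f)\exp\Big[-\gamma\sum_{u<t}\psi\{y_u(w)/f_u\}\Big].$$

*Step* 2. Let the univariate forecast $g_t(w)$ minimize $\sum_f\Pi_t(f;w)\,d^2(g,f_t)$ over $g\in[1/\kappa,\kappa]$.

*Step* 3. Fix a $(\kappa^2T)^{-1}$-net $w_1,\ldots,w_N$ of the unit vectors in $\mathcal W_s$, with $N\le e^D(3\kappa^2T)^s$. Set $\pi_{j,1}=1$ for all $j$.

*Step* 4. On day $t$, let $H_t$ minimize

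$$\sum_{j=1}^N\pi_{j,t}\,d^2\{w_j^{\rm T}Hw_j,\ g_t(w_j)\}$$

over $H\in\mathcal C_\kappa$.

*Step* 5. After observing $X_t$, set $\pi_{j,t+1}=\pi_{j,t}\exp(\nu x_{j,t})$, where

$$x_{j,t}=d^2\{w_j^{\rm T}H_tw_j,\ g_t(w_j)\}-2\psi\{y_t(w_j)/g_t(w_j)\}.$$

A portfolio gains weight when the matrix departs from its univariate forecast by more than that forecast's estimated error. Each $H_t$ is positive-definite and uses only $X_1,\ldots,X_{t-1}$.

As a benchmark that need not come from a matrix, put $\bar g_t(w)=\|w\|_2^2\,g_t(w_j)$, where $w_j$ is the net point nearest to $w/\|w\|_2$. Define the ideal risk

$$\mathcal R(w)=\inf_{f\in(0,\infty)^T}\Big[\sum_{t=1}^Td^2\{f_t,v_t(w)\}+K(f)\log(\kappa T)\Big].$$

It is at most $K(w)\log(\kappa T)$, and it is also small when $v(w)$ is only close to a piecewise-constant sequence.

**THEOREM 1.** *Assume* (1).

(a) *For each unit vector $w$, with probability at least $1-\alpha$,*

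$$L(w;g)\le C\{\mathcal R(w)+\log(\kappa T/\alpha)\}.$$

(b) *With probability at least $1-\alpha$, simultaneously for all $w\in\mathcal W_s$,*

$$L(w;\bar g)\le C\{\mathcal R(w)+\Lambda\},\qquad L(w;H)\le C\{\mathcal R(w)+(T\Lambda)^{1/2}\}.$$

### 3·2. *The price of the polarization identity*

The gap between $\Lambda$ and $(T\Lambda)^{1/2}$ cannot be closed, even by an estimator that sees the whole sample.

**THEOREM 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $A\ge2$ and $\kappa\ge C_0A\log A$. Let $H_1,\ldots,H_T$ be any symmetric matrices computed from $X_1,\ldots,X_T$ in model* (1).

(a) *Let $4\le s\le p$ and $D\le T$. Suppose that, for every deterministic path in $\mathcal C_\kappa$, with probability at least $3/4$ the bound* (2) *holds for all $w\in\mathcal W_s$. Then*

$$P\ge \frac{c\,(DT)^{1/2}}{(A\log A)^2}.$$

(b) *Suppose instead that $E\{L(w;H)\}\le AK(w)+P$ for every deterministic path in $\mathcal C_\kappa$ and each portfolio $w$ of at most three assets. Then*

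$$P\ge \frac{c\,T^{1/2}}{(A\log A)^2}\quad(p\ge4),\qquad P\ge \frac{c\,T^{1/3}}{(A\log A)^2}\quad(p\ge2).$$

Combining the two theorems gives our main conclusion.

**COROLLARY 1.** *Let $\kappa=T$, $4\le s\le p$ and $D\le T$. Fix $b>1$, let $T$ be sufficiently large, and let $C\log T\le A\le(\log T)^b$. Let $P^*$ be the infimum of the values of $P$ for which some matrix-valued estimator satisfies the hypothesis of Theorem* 2(a). *Then*

$$\frac{c\,(DT)^{1/2}}{(A\log A)^2}\le P^*\le C\,(DT\log T)^{1/2}.$$

*If the estimates need not come from a matrix, $P=CD\log T$ is attainable.*

Part (b) of Theorem 2 shows that the gap is not an effect of high dimension or of simultaneous inference. Integrating the tail bound in Theorem 1(a) shows that univariate forecasts have expected loss at most $C\{K(w)+1\}\log(\kappa T)$. With four assets, any matrix with a comparable cost per change-point pays nearly $T^{1/2}$. This applies to every estimator assembled by polarization, whichever univariate smoother it uses, and whether or not it is positive-definite.

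The mechanism is as follows. Let one asset have variance $V_t$, equal to $1$ on most days but with rare spikes that raise its mean to about $6$. We construct two models, each with some portfolios of constant variance. Polarization expresses $\eta$ times the estimated variance of the spiky asset, for a small $\eta$, through the estimates for these portfolios. A matrix that matches all their constant variances must report the mean of $V_t$, which is badly wrong on most days.

To escape, an estimator must decide which model holds. The models differ at order $\eta$ in how the variance of some return $z$ moves with that of the spiky return $y$. However, in a mixture of centred Gaussian laws,

$$E(z^2y^2)=E(\Sigma_{zz}\Sigma_{yy})+2E(\Sigma_{zy}^2),$$

so a covariance of random sign can offset this co-movement. Choosing its size through the Stein kernel of $V_t$ cancels the entire difference of order $\eta$. The laws then differ only at order $\eta^2$, so we may take $\eta$ of order $T^{-1/4}$, and the loss $T\eta^2$ is of order $T^{1/2}$. Hiding $z$ among $e^{cD}$ directions raises this to $(DT)^{1/2}$.

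### 3·3. *The role of Gaussianity*

The function $\psi$ uses the shape of the innovation distribution. Some such knowledge is necessary, because boundedness of the innovations does not suffice.

**PROPOSITION 1.** *Let $p=2$ and $A\ge2$. Consider independent centred returns whose covariance matrices $\Sigma_t$ are diagonal with entries in $[1/2,2000A]$, and for which both components of $\Sigma_t^{-1/2}X_t$ are bounded in modulus by $2^{1/2}$. Suppose that, for every such sequence of laws, a matrix-valued estimator satisfies* (2) *for all $w$ with probability at least $3/4$. Then $P\ge cT/A^2$.*

With logarithmic $A$, the price is thus nearly linear in $T$, as it is for a rolling window.

## 4. PRACTICALITIES AND OPEN QUESTIONS

Steps 1 and 2 can be computed by a forward recursion on $\mathcal G$. By Lemma 3, any other positive predictable forecasts may be supplied to Steps 4 and 5, for any finite list of portfolios. Step 4 is a nonconvex problem, however, and the net in Step 3 is exponentially large in $s$. Theorem 1 therefore establishes what is statistically possible, and we make no claim about numerical performance.

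The paths in Theorem 2 have one-day spikes on a fraction of order $1/A$ of the days. The theorem says nothing about paths whose change-points are all well separated. We also leave open the exact powers of $\log T$, the exact exponent for $p=2$ and $p=3$, and the dependence on $p$ under the criterion of Theorem 2(b).

## A. PROOFS

Lemmas 1–3 lead to Theorem 1, and Lemmas 4–6 to Theorem 2. The letter $Z$ denotes a standard normal variable.

**LEMMA 1.** *We have $-0.7\le\psi\le2$. For $f,v>0$, put $d=d(f,v)$ and $r=\psi(vZ^2/f)-\psi(Z^2)$. Then*

$$d^2/2\le E\,\psi(vZ^2/f)\le2d^2, \tag{A1}$$

$$E(e^{-\gamma r})\le1-\gamma d^2/4,\qquad E(e^{\gamma r})\le\exp(3\gamma d^2). \tag{A2}$$

*Proof.* The function $(1+2u)e^{-u/2}$ is positive and has its maximum at $u=3/2$, which gives the range of $\psi$. For $x>0$,

$$E(e^{-xZ^2/2})=(1+x)^{-1/2},\qquad E(xZ^2e^{-xZ^2/2})=x(1+x)^{-3/2}.$$

Take $x=v/f$ and $z=\{2/(1+x)\}^{1/2}\in(0,2^{1/2})$, so that $|z^2-1|=d$. Then

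$$E\,\psi(xZ^2)=z^3-3z+2=d^2\,\frac{z+2}{(z+1)^2}.$$

The last fraction lies in $[1/2,2]$. This proves (A1) and shows that $E\,\psi(Z^2)=0$.

Next, $|u\psi'(u)|=2^{1/2}u|u-3/2|e^{-u/2}\le3.1$. Hence $|r|\le3.1\min\{1,|\log(f/v)|\}\le7d$. Since $e^u\le1+u+u^2$ for $|u|\le1$, and $49\gamma\le1/4$, (A2) follows from (A1). □

**LEMMA 2.** *For each unit vector $w$ and $\beta\in(0,1)$, with probability at least $1-2\beta$,*

$$L(w;g)\le C\{\mathcal R(w)+\log(\kappa T/\beta)\}.$$

*Proof.* Suppress $w$ and put

$$r_t(f)=\psi(y_t/f_t)-\psi(y_t/v_t),\qquad \delta_t=\sum_f\Pi_t(f)\,d^2(f_t,v_t).$$

The value $v_t$ is a competitor in Step 2, so the triangle inequality gives $d^2(g_t,v_t)\le4\delta_t$.

Let $S_t=\sum_f\Pi(f)\exp\{-\gamma\sum_{u\le t}r_u(f)\}$. The term subtracted in $r_t(f)$ does not depend on $f$, so $S_t/S_{t-1}=\sum_f\Pi_t(f)e^{-\gamma r_t(f)}$. By (A2) and successive conditioning, each of

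$$S_T\exp\Big(\frac\gamma4\sum_t\delta_t\Big),\qquad \sum_f\Pi(f)\exp\Big[\gamma\sum_t\{r_t(f)-3d^2(f_t,v_t)\}\Big]$$

has mean at most one. With probability at least $1-2\beta$, both are at most $1/\beta$. Keep only the term of a given $f$ in each sum and multiply. The $r_t(f)$ cancel, and we obtain, for all $f\in\mathcal G^T$,

$$\sum_t\delta_t\le12\sum_td^2(f_t,v_t)+\frac8\gamma\log\frac1{\beta\,\Pi(f)}.$$

Moreover, $\Pi(f)\ge e^{-1}(T|\mathcal G|)^{-K(f)-1}$ and $|\mathcal G|\le3\kappa T$. Any positive sequence can be clipped to $[1/\kappa,\kappa]$ and rounded to $\mathcal G$. This adds no jumps and increases each distance to $v_t$ by at most $1/T$. Taking the infimum over sequences proves the lemma. □

**LEMMA 3.** *Run Steps* 4 *and* 5 *with any $N$ portfolios and any positive predictable forecasts $g_t(w_j)$. If $\log(4N/\alpha)\le\Lambda\le T$, then with probability at least $1-\alpha/2$,*

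$$L(w_j;H)\le10\,L(w_j;g)+26\,(T\Lambda)^{1/2}\qquad(j=1,\ldots,N).$$

*Proof.* For given $j$ and $t$, abbreviate $w_j^{\rm T}H_tw_j$, $g_t(w_j)$ and $v_t(w_j)$ to $h$, $g$ and $v$. By (A1), $m_{j,t}=E(x_{j,t}\mid\mathcal F_{t-1})$ satisfies

$$d^2(h,g)-4d^2(v,g)\le m_{j,t}\le d^2(h,g)-d^2(v,g). \tag{A3}$$

The matrix $\Sigma_t$ is a competitor in Step 4, so the upper bound gives $\sum_j\pi_{j,t}m_{j,t}\le0$. Since $x_{j,t}\in[-4,3]$ and $\nu\le1/4$,

$$E\Big(\sum_j\pi_{j,t+1}\,\Big|\,\mathcal F_{t-1}\Big)\le(1+16\nu^2)\sum_j\pi_{j,t}.$$

As $16\nu^2T=\Lambda$, the mean of $\sum_j\pi_{j,T+1}$ is at most $Ne^\Lambda$. By Markov's inequality, outside an event of probability $Ne^{-\Lambda}\le\alpha/4$,

$$\max_j\sum_tx_{j,t}\le2\Lambda/\nu=8(T\Lambda)^{1/2}.$$

By the Azuma–Hoeffding inequality, outside another event of probability $\alpha/4$, we have $\sum_t(m_{j,t}-x_{j,t})\le5(T\Lambda)^{1/2}$ for all $j$. The lower bound in (A3) now yields

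$$\sum_td^2(h,g)\le4L(w_j;g)+13(T\Lambda)^{1/2}.$$

Finally, $d^2(h,v)\le2d^2(h,g)+2d^2(g,v)$. □

*Proof of Theorem* 1. Part (a) is Lemma 2. In part (b) we may assume $\Lambda\le T$, since no loss exceeds $T$. Apply Lemma 2 at every net point with $\beta=e^{-\Lambda}\le\alpha/(4N)$, and apply Lemma 3. With probability at least $1-\alpha$, both claims hold at all net points.

If a unit vector $w$ is within $(\kappa^2T)^{-1}$ of $w_j$, then $d(w^{\rm T}Mw,w_j^{\rm T}Mw_j)\le1/T$ for every $M\in\mathcal C_\kappa$. Thus $\mathcal R(w_j)\le2\mathcal R(w)+2/T$, and each loss at $w$ is at most twice the corresponding loss at $w_j$, plus $8/T$. Scale invariance extends the claims to $\mathcal W_s$. □

For the lower bounds, let $e_*$ be a coordinate vector, $0<\eta\le1$, $\bar v\ge5$, and suppose that

$$P<T\eta^2/1000. \tag{A4}$$

Call $H$ *calm* if $e_*^{\rm T}H_te_*\le3$ on at least $T/2$ days. Say that $H$ *fits* $(w,\sigma)$ if $\sum_td^2(w^{\rm T}H_tw,\sigma)\le P$. Both events are determined by the data. If $v_t(w)\equiv\sigma$, then (2) says that $H$ fits $(w,\sigma)$.

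**LEMMA 4.** *Assume* (A4).

(i) *If $v_t(e_*)=1$ on all but at most $T/(20A)$ days, and* (2) *holds for $e_*$, then $H$ is calm.*

(ii) *Take at most five pairs $(w_i,\sigma_i)$ with $\sigma_i\in[1,3]$, and numbers $r_i$ with $\sum_i|r_i|\le3$. Suppose that every quadratic form $q$ satisfies*

$$\sum_ir_i\{q(w_i)-\sigma_i\}=\eta\{q(e_*)-\bar v\}.$$

*Then a calm $H$ does not fit all the pairs.*

*Proof.* In (i), $K(e_*)\le T/(10A)$, so $L(e_*;H)\le0.101T$. A day with true variance $1$ and estimate above $3$ contributes at least $1/4$ to the loss. The estimate therefore exceeds $3$ on at most $0.404T+T/40<T/2$ days.

In (ii), consider a day on which $e_*^{\rm T}H_te_*\le3$. The identity gives $|w_i^{\rm T}H_tw_i-\sigma_i|\ge2\eta/3$ for some $i$. Since $d(h,\sigma)\ge|h-\sigma|/(2\sigma+|h-\sigma|)$, the corresponding distance is at least $\eta/10$. Summing over these days gives a total of at least $T\eta^2/200>5P$. □

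Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$.

**LEMMA 5.** *Let $0<\theta\le1/8$. Suppose that, conditionally on a $\sigma$-field $\mathcal A$, $z\sim N(\mu,1+\Delta)$. Suppose also that $|\Delta|\le3\theta$ and $\mu^2\le\theta Z^2$, where $Z$ is $\mathcal A$-measurable. For $\mathcal A$-measurable $Y$, put $\beta_j(Y)=E\{h_j(z)\mid Y\}$. Then*

$$\sum_{j\ge J}E\{\beta_j^2(Y)\}\le2(8\theta)^J\qquad(J=0,1,\ldots).$$

*Proof.* Let $b_j(\mu,\Delta)$ be the mean of $h_j$ under $N(\mu,1+\Delta)$. Its generating function is

$$\sum_jb_j(\mu,\Delta)\,u^j/(j!)^{1/2}=\exp(u\mu+u^2\Delta/2),$$

so $b_j(r\mu,r^2\Delta)=r^jb_j(\mu,\Delta)$. For $|\Delta|<1$, Parseval's identity for the likelihood ratio against $N(0,1)$ gives

$$\sum_jb_j^2(\mu,\Delta)=(1-\Delta^2)^{-1/2}\exp\{\mu^2/(1-\Delta)\}.$$

Apply this to $(r\mu,r^2\Delta)$ with $r^2=1/(8\theta)\ge1$. We obtain

$$\sum_{j\ge J}b_j^2(\mu,\Delta)\le r^{-2J}(1-9/64)^{-1/2}e^{Z^2/5}.$$

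The mean of the right-hand side is at most $2(8\theta)^J$. Since $\beta_j(Y)=E(b_j\mid Y)$, Jensen's inequality completes the proof. □

We now construct the spikes. Let $B=CA\log A$, with $C$ so large that

$$\epsilon=5B^{-1}\log B\le1/(400A).$$

Let $V$ equal $1$ with probability $1-\epsilon$, and let its remaining mass have density $5/(Bv)$ on $(1,B)$. Its mean is $\bar v=6-\epsilon-5/B\in[5,6]$. Put

$$U=V-\bar v,\qquad M(v)=E\{U\,I(V>v)\}.$$

Since $U$ is centred and increasing in $V$, we have $0\le M(v)\le E(V-1)\le5$. Define the Stein kernel by $\tau(1)=0$ and $\tau(v)=BvM(v)/5$ on $(1,B)$, so that $0\le\tau(v)\le Bv$. For every continuously differentiable $F$ on $[1,B]$, Fubini's theorem gives

$$E\{UF(V)\}=\int_1^BM(v)F'(v)\,dv=E\{\tau(V)F'(V)\}. \tag{A5}$$

For $0<\theta\le1/100$ and an independent uniform sign $\xi$, set

$$\eta=\theta/B,\qquad\lambda=\eta^{1/2},\qquad\omega=\xi\{\eta\tau(V)/2\}^{1/2}.$$

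Then

$$\eta|U|\le\theta,\qquad\omega^2/V\le\theta/2,\qquad2\lambda|\omega|\le2^{1/2}\theta. \tag{A6}$$

For $p\ge4$ and a unit vector $a$ supported on coordinates $4,\ldots,p$, define

$$\Sigma^0={\rm diag}(1+\eta U,\ 1-\eta U,\ V,\ 1,\ldots,1),$$

$$\Sigma^a=\Sigma^0-\eta U\,aa^{\rm T}+\omega(ae_3^{\rm T}+e_3a^{\rm T}).$$

After the third coordinate is divided by $V^{1/2}$, (A6) puts both matrices within $0.1$ of the identity in operator norm. Their eigenvalues therefore lie in $[1/2,2B]$.

Draw $(V,\xi)$ independently on each day. Let $Q_0$ and $Q_a$ be the resulting laws of the sample under $\Sigma^0$ and $\Sigma^a$. To randomize $a$, take $k$ disjoint blocks of $n$ coordinates from $4,\ldots,p$. Choose one coordinate uniformly from each block and give it weight $\pm k^{-1/2}$ with a uniform sign, all choices being independent. Let $\bar Q$ be the average of $Q_a$.

**LEMMA 6.** *If $T\theta^4\le10^{-8}k\log(en)$, then the total variation distance between $Q_0$ and $\bar Q$ is at most $1/20$.*

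*Proof.* Consider one day's return $X$. Let $Y=(Y_1,Y_2,Y_3)$ be its first three coordinates, and let $z=a^{\rm T}X$. The law of $Y$ is the same in both models, and the components orthogonal to $e_1,e_2,e_3,a$ are independent standard normal noise in both. Under $\Sigma^0$, $z$ is standard normal and independent of $Y$. Under $\Sigma^a$, given $(V,\xi,Y)$, it is $N(\mu,1+\Delta)$ with

$$\mu=\omega Y_3/V,\qquad\Delta=-\eta U-\omega^2/V.$$

By (A6), Lemma 5 applies with $Z=Y_3/V^{1/2}$. The one-day likelihood ratio is

$$\mathcal L_a=\sum_{j\ge0}\beta_j(Y)\,h_j(a^{\rm T}X),\qquad\beta_0=1.$$

The sign $\xi$ is independent of $(V,Y)$, so $\beta_j=0$ for odd $j$. For $j=2$,

$$2^{1/2}\beta_2(Y)=E(\mu^2+\Delta\mid Y)=\eta\,E\Big\{\tau(V)\frac{Y_3^2-V}{2V^2}-U\ \Big|\ Y\Big\}. \tag{A7}$$

Let $F(v)$ be the density of $Y$ given $V=v$, evaluated at the observed point. Write $u_1=1+\eta(v-\bar v)$ and $u_2=1-\eta(v-\bar v)$. Then

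$$\frac{F'(v)}{F(v)}=\frac{Y_3^2-v}{2v^2}+\eta S(v),\qquad S(v)=\frac{Y_1^2-u_1}{2u_1^2}-\frac{Y_2^2-u_2}{2u_2^2}.$$

Insert this $F$ in (A5) and divide by the marginal density of $Y$. By Bayes' formula,

$$E(U\mid Y)=E\Big[\tau(V)\Big\{\frac{Y_3^2-V}{2V^2}+\eta S(V)\Big\}\ \Big|\ Y\Big].$$

The terms of order $\eta$ in (A7) cancel, leaving

$$2^{1/2}\beta_2(Y)=-\eta^2E\{\tau(V)S(V)\mid Y\}.$$

Since $E\{S^2(V)\mid V\}\le2$ and $\tau\le B^2$, we have $E(\beta_2^2)\le\theta^4$. Together with Lemma 5 for $J=4$, this gives $\sum_{j\ge2}E(\beta_j^2)\le10^4\theta^4$.

Let $a'$ be an independent copy of $a$, and let $\rho=a^{\rm T}a'$. For standard normal variables with correlation $\rho$, the mean of $h_i(z)h_j(z')$ is $\rho^jI(i=j)$. Hence, under the null model,

$$E_0(\mathcal L_a\mathcal L_{a'})=\sum_j\rho^jE(\beta_j^2)\le1+10^4\theta^4\rho^2.$$

With $\ell=\log(en)$, independence across days gives

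$$1+\chi^2(\bar Q,Q_0)\le E\exp(10^{-4}k\ell\rho^2). \tag{A8}$$

Now $k\rho$ is a sum of $k$ independent variables, each with moment generating function $1+(\cosh u-1)/n$. This function is at most $\exp(u^2/\ell)$. For $|u|\ge\ell$, bound it by $e^{|u|}$. For $|u|\le\ell$, use the facts that $(\cosh u-1)/u^2$ increases with $|u|$ and that

$$(\cosh\ell-1)/n\le e/2-1/(2n)\le\ell.$$

Consequently, for $0<x<k\ell/4$ and an independent $Z$,

$$E(e^{x\rho^2})=E\exp\{(2x)^{1/2}Z\rho\}\le E\exp\{2xZ^2/(k\ell)\}=\{1-4x/(k\ell)\}^{-1/2}.$$

Thus (A8) is at most $1.001$. Total variation is at most half the square root of $\chi^2$, which proves the lemma. □

*Proof of Theorem* 2. For $C_0$ large enough, all the paths used below lie in $\mathcal C_\kappa$. A guarantee that holds for every deterministic path also holds when the path is drawn at random.

(a) Take $k=s-3$ and $n=\lfloor(p-3)/k\rfloor$. Then $D'=\min\{k\log(en),T\}\ge cD$. Put $\theta=(D'/T)^{1/4}/100$ and $e_*=e_3$, and suppose that (A4) holds.

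Under $\Sigma^0$, the portfolios $e_2\pm\lambda e_3$ have constant variance $1+\eta\bar v$. For every $a$, the portfolios $e_1+a\pm e_2$ have constant variance $3$. Under $\Sigma^a$, the portfolio $e_1+a$ has constant variance $2$. For $a$ in the support of its distribution, all these portfolios belong to $\mathcal W_s$. The parallelogram law shows that every quadratic form satisfies

$$\begin{aligned}
&\{q(e_1+a)-2\}-\tfrac12\sum_\pm\{q(e_1+a\pm e_2)-3\}\\
&\qquad+\tfrac12\sum_\pm\{q(e_2\pm\lambda e_3)-1-\eta\bar v\}=\eta\{q(e_3)-\bar v\}.
\end{aligned} \tag{A9}$$

Let $\mathcal E_0$ be the event that $H$ is calm, fits both pairs $(e_2\pm\lambda e_3,1+\eta\bar v)$, and fits both pairs $(e_1+a\pm e_2,3)$ for every such $a$. Let $\mathcal E_1$ be the event that $H$ fits $(e_1+a,2)$ for some such $a$. By (A9) and Lemma 4(ii), these events are disjoint.

By Markov's inequality, with probability at least $0.95$ there are at most $T/(20A)$ spikes. The hypothesis and Lemma 4(i) therefore give $Q_0(\mathcal E_0)\ge0.7$. The hypothesis also gives $\bar Q(\mathcal E_1)\ge0.75$, so $Q_0(\mathcal E_1)\ge0.7$ by Lemma 6. This is impossible for disjoint events. Hence (A4) fails, and

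$$P\ge\frac{T\theta^2}{1000B^2}\ge\frac{c\,(DT)^{1/2}}{(A\log A)^2}.$$

(b) By Markov's inequality, any six given portfolios of at most three assets satisfy $L(w;H)\le24\{AK(w)+P\}$ simultaneously with probability at least $3/4$. Replace $(A,P)$ by $(24A,24P)$, which affects only the constants.

For $p\ge4$, take $k=n=1$ and $\theta=T^{-1/4}/100$. Then $\bar Q=Q_{e_4}$. The argument for (a), with $a=e_4$ alone, involves only $e_3$ and the five portfolios in (A9). This proves the first bound.

For $p\ge2$, take $\theta=T^{-1/3}/100$ and $e_*=e_2$, and suppose that (A4) holds. On the first two coordinates use

$$\Sigma^0=\begin{pmatrix}1&0\\0&V\end{pmatrix},\qquad \Sigma^\pm=\begin{pmatrix}1-\eta U\mp2\lambda\omega&\omega\\ \omega&V\end{pmatrix},$$

and let any other coordinates be independent standard normal. By (A6), the eigenvalues again lie in $[1/2,2B]$.

Let $z$ and $Y$ be the first and second coordinates. Lemma 5 applies with $\mu=\omega Y/V$ and $\Delta=-\eta U\mp2\lambda\omega-\omega^2/V$. Averaging over $\xi$ gives $\beta_1=0$ and removes the term $2\lambda\omega$ from $\beta_2$. The remainder of $\beta_2$ vanishes by (A5), as in Lemma 6 with $S=0$. The one-day $\chi^2$ divergence from the null model is therefore at most $2(8\theta)^3$. So each of the two sample laws $Q_\pm$ is within $1/20$ of $Q_0$ in total variation.

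Under $\Sigma^0$, $e_1$ has constant variance $1$. Under $\Sigma^\pm$, the portfolio $e_1\pm\lambda e_2$ has constant variance $1+\eta\bar v$. As in (a), with $Q_0$-probability at least $0.7$, $H$ is calm and fits $(e_1,1)$. Each of the pairs $(e_1\pm\lambda e_2,1+\eta\bar v)$ is also fitted with $Q_0$-probability at least $0.7$. These three events intersect. This contradicts Lemma 4(ii), because

$$\tfrac12\sum_\pm\{q(e_1\pm\lambda e_2)-1-\eta\bar v\}-\{q(e_1)-1\}=\eta\{q(e_2)-\bar v\}. \tag{A10}$$

Hence $P\ge T\eta^2/1000\ge cT^{1/3}/(A\log A)^2$. □

*Proof of Proposition* 1. Put $\epsilon=1/(400A)$. On each day draw independent uniform signs $\xi,\xi',\zeta$ and an independent Bernoulli variable $J$ with mean $\epsilon/2$. Set

$$X=\big(\xi(1+\zeta/2)^{1/2},\ \xi'(1+8J/\epsilon)^{1/2}\big)^{\rm T}.$$

For $\vartheta\in\{0,1\}$, attach an unobserved label $S\in\{0,1\}$. If $J=1$, let $S=1$. Otherwise let $S=1$ with probability $\epsilon(1-\vartheta\zeta)/(2-\epsilon)$. Then

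$${\rm pr}(S=1)=\epsilon,\qquad{\rm pr}(J=1\mid S=1)=1/2,\qquad E(\zeta S)=-\vartheta\epsilon/2.$$

Given the labels, the returns are independent and centred. Their covariance matrices are

$${\rm diag}\{1-\vartheta\eta(V-5),\ V\},\qquad V=1+\frac{4S}\epsilon,\qquad\eta=\frac{\epsilon}{16(1-\epsilon)}.$$

Each squared component is at most twice its conditional variance, so these conditional laws belong to the stated class.

If $\vartheta=0$, then $e_1$ has constant variance $1$. If $\vartheta=1$, both portfolios $e_1\pm\eta^{1/2}e_2$ have constant variance $1+5\eta$. The law of the data does not depend on $\vartheta$.

Suppose that (A4) holds, with $e_*=e_2$ and $\bar v=5$. The case $\vartheta=0$ and Lemma 4(i) show that, with probability at least $0.7$, $H$ is calm and fits $(e_1,1)$. The case $\vartheta=1$ shows that, with probability at least $0.75$, it fits the other two pairs in (A10), where $\lambda=\eta^{1/2}$. These events intersect, contradicting Lemma 4(ii). Therefore $P\ge T\eta^2/1000\ge cT/A^2$. □
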